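\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
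\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cH}{\mathcal{H}}
\setlist{itemsep=2pt,topsep=4pt}
\allowdisplaybreaks
\title{\bfseries Smoothed Conformal Testing without Joint Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Smoothed conformal $p$-values are known to give Benjamini--Hochberg false discovery rate (FDR) control when calibration and null scores are jointly exchangeable given the alternative scores. We assume only that each null score is separately exchangeable with the $n$ calibration scores. For $m$ tests with null proportion $\pi_0$, and with arbitrary ties, we prove $\FDR\le\pi_0\alpha\{1+\eta(K-1)\}$. Here $\eta\in[0,1]$ measures the failure of a monotonicity condition that is strictly weaker than joint exchangeability and still implies positive regression dependence. The constant $K$ is explicit and grows like $\log\min\{m,\alpha(n+1)\}$. The bound is sharp for every $m$, $n$, $\eta$ and $\alpha\le1/2$. If $\alpha(n+1)\le1$, the FDR equals $\pi_0\alpha$ under arbitrary dependence among the tests, and this range cannot be enlarged. For an i.i.d.\ calibration sample independent of the tests, the smoothed values are positively regression dependent for every $n$ if and only if the oracle $p$-values are. Without that property, we identify the exact worst-case inflation factor in this model, which is smaller than $K$.
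\end{abstract}

\section{Introduction}\label{sec:intro}
When $m$ hypotheses are tested together, error is commonly measured by the false discovery rate (FDR). Let $\cH_0$ be the set of true nulls, $m_0=|\cH_0|$ and $\pi_0=m_0/m$. For a procedure that makes $R$ rejections, $V$ of them in $\cH_0$,
\[
 \FDR=\EE\!\left[\frac{V}{R\vee1}\right].
\]
The Benjamini--Hochberg (BH) procedure at level $\alpha\in(0,1)$ has thresholds $q_r=\alpha r/m$. It finds the largest $r$ for which at least $r$ of the $p$-values are at most $q_r$, and rejects the corresponding hypotheses \citep{bh1995}. For valid $p$-values, its FDR is at most $\pi_0\alpha$ under positive regression dependence on the true nulls (PRDS). Under arbitrary dependence it is at most $\pi_0\alpha H_m$, where $H_m=\sum_{r=1}^m1/r$ \citep{by2001}. The harmonic factor cannot be reduced in general \citep{hommel1983,guo2008}. \citet{li2026} find the worst case for conditionally independent $p$-values, where the factor $H_m$ is still attained with one null.

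Conformal testing replaces the null distribution by calibration scores $\bC=(C_1,\ldots,C_n)$, against which the test scores $\bS=(S_1,\ldots,S_m)$ are ranked. With large scores counting against the null, the smoothed, or tie-block, $p$-value is
\begin{equation}\label{eq:Q}
 Q_j=\frac{A_j+(E_j+1)U_j}{n+1},\qquad
 A_j=\#\{l:C_l>S_j\},\quad E_j=\#\{l:C_l=S_j\},
\end{equation}
where $U_1,\ldots,U_m$ are i.i.d.\ $\Unif(0,1)$ and independent of the scores. Every null value is exactly uniform \citep{vovk2022} under \emph{marginal exchangeability}:
\begin{equation}\label{eq:M}
 (C_1,\ldots,C_n,S_i)\text{ is exchangeable for each }i\in\cH_0.\tag{M}
\end{equation}

The known BH guarantees use more than (\ref{eq:M}). \citet{bates2023} prove PRDS for independent observations, and their appendix also treats non-continuous scores. \citet{mary2022} obtain FDR control for exchangeable null scores by a martingale argument. \citet{marandon2024} prove PRDS for unsmoothed values without ties under \emph{joint exchangeability}:
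\begin{equation}\label{eq:JE}
 (\bC,\bS_{\cH_0})\text{ is exchangeable conditional on }\bS_{\cH_0^c}.\tag{JE}
\end{equation}
The closest result to ours is Theorem~1 of \citet{deng2026b}. It shows that under (\ref{eq:JE}), with arbitrary ties, $\bQ=(Q_1,\ldots,Q_m)$ is PRDS, so that $\FDR\le\pi_0\alpha$. They leave the weakening of (\ref{eq:JE}) as an open direction. The condition requires two null scores to be related to each other exactly as each is related to a calibration score. It typically fails when an external reference sample is used to screen serially or spatially correlated test points. A random split into calibration and test units can induce the required symmetry \citep{deng2026a}, but an external reference sample does not arise in that way.

We give an FDR bound that needs only (\ref{eq:M}) and reduces to $\pi_0\alpha$ under (\ref{eq:JE}). The excess over $\pi_0\alpha$ is governed by a product of two quantities. The first measures a failure of stochastic monotonicity among the scores. It vanishes well beyond (\ref{eq:JE}), and $\bQ$ is PRDS whenever it does. The second depends only on $(m,n,\alpha)$, is bounded in $m$, and vanishes when $\alpha(n+1)\le1$. We show that the bound is sharp. For i.i.d.\ calibration independent of the tests, we then give a necessary and sufficient condition for PRDS at all calibration sizes, and find the exact worst-case factor when no condition is imposed.

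For unsmoothed values that are uniform on the rank grid, a factor $H_{\lfloor\alpha(n+1)\rfloor}$ follows from the discrete Benjamini--Yekutieli bound of \citet[Proposition~1]{dohler2018}. That argument uses only marginal laws, so for the exactly uniform values (\ref{eq:Q}) it returns $H_m$. Our proofs start from the pooled-sample coupling of \citet{bates2023}, \citet{marandon2024} and \citet{deng2026b}. They also use the standard leave-one-out and summation-by-parts expressions for the FDR \citep{ferreira2006,sarkar2007}.

Section~\ref{sec:main} states the PRDS criterion and the FDR bound, and Section~\ref{sec:sharp} shows that the bound is sharp. Section~\ref{sec:indep} treats independent calibration. Section~\ref{sec:numerics} evaluates the constants. All proofs are in the appendices.

\section{Marginal exchangeability and FDR control}\label{sec:main}
\subsection{Definitions and the monotonicity defect}
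Throughout, $n\ge1$, $m_0\ge1$, and $\FDR$ refers to BH at level $\alpha$ applied to $\bQ$. Expectations are over the scores and the uniforms. Put
\[
 N=n+1,\qquad \delta=1/N,\qquad x=\alpha N,\qquad \beta=x/m,
\]
so that $q_r=\beta r\delta$. We call $((b-1)\delta,b\delta]$ the $b$th \emph{cell}. The vector $\bX_{-i}$ is $\bX$ with its $i$th coordinate deleted. A Borel set $D$ is increasing if its indicator is nondecreasing in every coordinate. A vector $\bX$ is PRDS on $i$ if $t\mapsto\PP(\bX\in D\mid X_i=t)$ has a nondecreasing version for every increasing $D$. It is PRDS on $\cH_0$ if this holds for every $i\in\cH_0$.

Assume (\ref{eq:M}) and fix $i\in\cH_0$. Let $\bZ=(Z_1\ge\cdots\ge Z_N)$ be the sorted values of $(\bC,S_i)$. Let $\nu_{i,b}$ be the conditional law of $\bS_{-i}$ given $\bZ$ and the event $S_i=Z_b$, whose conditional probability is at least $\delta$. Define the \emph{monotonicity defect} by
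\begin{equation}\label{eq:eta}
 \Delta_i=\max_{a\le b}\ \sup_{D\text{ increasing}}\{\nu_{i,b}(D)-\nu_{i,a}(D)\},\qquad
 \eta_i=\EE[\Delta_i],\qquad \eta=\frac1{m_0}\sum_{i\in\cH_0}\eta_i.
\end{equation}
Always $0\le\eta\le1$. The condition $\eta_i=0$ says that, with the pooled values fixed, assigning a larger one to test $i$ makes the other test scores stochastically at least as large.

The second quantity is deterministic. For $1\le b\le N$ and $1\le r\le m$, let $w_b(r)$ be the fraction of the interval $(0,q_r]$ that lies in cell $b$, and define
\begin{equation}\label{eq:K}
 w_b(r)=\frac{\min\{1,(\beta r-b+1)_+\}}{\beta r},\qquad
 K=K(m,n,\alpha)=\sum_{b=1}^N\max_{1\le r\le m}w_b(r).
\end{equation}

\begin{Pro}[Size of $K$]\label{prop:K}
Let $h(x)=H_{\lfloor x\rfloor}+1-\lfloor x\rfloor/x$, with $H_0=0$. Then
\[
 1\le K\le\min\{H_m,h(x)\}.
\]
We have $K=h(x)$ if $1/\beta$ is an integer, and $K=H_m$ if $\beta$ is an integer. Moreover, $K=1$ if and only if $x\le1$ or $m=1$.
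\end{Pro}

Appendix~\ref{app:K} gives the proof.

\subsection{PRDS and the FDR bound}
\begin{Thm}[FDR under marginal exchangeability]\label{thm:main}
Assume (\ref{eq:M}). The scores may have ties and may otherwise be arbitrarily dependent.
\begin{enumerate}[label=(\alph*)]
\item If $\eta=0$, then $\bQ$ is PRDS on $\cH_0$. Condition (\ref{eq:JE}) implies $\eta=0$.
\item In general,
\begin{equation}\label{eq:main}
 \FDR\le\pi_0\alpha\{1+\eta(K-1)\}.
\end{equation}
\item If $\alpha(n+1)\le1$, then $\FDR=\pi_0\alpha$, whatever the value of $\eta$.
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:main}. It uses the fact that the other $p$-values can carry information about the cell of $Q_i$, but none about its position within that cell. Part~(a) contains the theorem of \citet{deng2026b}. Their conditional version follows by applying it to the law given $\bS_{\cH_0^c}$. They also obtain the equality in part~(c) under the complete null without ties. Bounding $\eta$ by one gives a guarantee that needs no information about the dependence.

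\begin{Coro}[A correction free of $m$]\label{cor:level}
Assume (\ref{eq:M}). If $\alpha\,h(\alpha(n+1))\le\alpha_*$, then BH at level $\alpha$ has $\FDR\le\pi_0\alpha_*$ for every number of tests.
\end{Coro}

\subsection{Models with zero defect}
The next two examples show that $\eta=0$ is strictly weaker than (\ref{eq:JE}).

\begin{remark}[Positively dependent test scores]
Let $\bC$ be i.i.d.\ from the common null distribution and independent of $\bS$. Then $\nu_{i,b}$ is the law of $\bS_{-i}$ given $S_i=s$, evaluated at $s=Z_b$. Hence $\eta=0$ whenever $\bS$ is PRDS on $\cH_0$. In this model, (\ref{eq:JE}) would force each null score to be independent of all other test scores.
\end{remark}

\begin{remark}[Correlated Gaussian calibration]
Let $(\bC,\bS)$ be jointly Gaussian and satisfy (\ref{eq:M}), with unit variances and common correlation $\rho\in[0,1)$ within $(\bC,S_i)$. Suppose $\Cov(S_j,C_l)=\rho_j$ does not depend on $l$. For $j\ne i$, set
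\[
 \gamma_j=\frac{\Cov(S_i,S_j)-\rho_j}{1-\rho},\qquad X_j=S_j-\gamma_jS_i.
\]
Each $X_j$ has the same covariance with all $N$ pooled scores. The pooled scores are therefore exchangeable given $(X_j)_{j\ne i}$, and this vector is independent of $S_i$ given $\bZ$. Thus the $\nu_{i,b}$ are translates of one law by the vectors $(\gamma_jZ_b)_{j\ne i}$. It follows that $\eta_i=0$ if and only if $\Cov(S_i,S_j)\ge\rho_j$ for every $j\ne i$. Condition (\ref{eq:JE}) requires equality for every $j\ne i$.
\end{remark}

\section{Failure of the usual bound and sharpness}\label{sec:sharp}
\subsection{Dependence allowed by marginal exchangeability}
A shared calibration sample might be expected to force some positive dependence among the ranks. Under (\ref{eq:M}) alone, every joint law with the correct null marginals can be approximated.

\begin{Pro}[Realization of arbitrary rank laws]\label{prop:realize}
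Let $(\Lambda_1,\ldots,\Lambda_m)$ have any law on $\{1,\ldots,N\}^m$ whose null coordinates are uniform. For every $\varepsilon>0$, it can be coupled with scores that satisfy (\ref{eq:M}), have no test--calibration ties, and obey
\[
 \PP(A_j+1=\Lambda_j\text{ for all }j)\ge1-\varepsilon.
\]
\end{Pro}

Appendix~\ref{app:realize} derives this from a construction of \citet{jakobsen2015}; see also \citet{gravin2022}. The construction gives a random set of numbers for which, after one element is deleted, the others reveal almost nothing about its rank.

\subsection{The exact worst case}
\begin{Thm}[Sharpness]\label{thm:sharp}
Let $\alpha\le n/(n+1)$ and $\theta\in[0,1]$. Over all score distributions that satisfy (\ref{eq:M}) and have $\eta\le\theta$,
\begin{equation}\label{eq:sup}
 \sup\FDR=\pi_0\alpha\{1+\theta(K-1)\}
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
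\item $m_0=1$, with $m$ and $n$ arbitrary. The supremum is then attained.
\item $m_0\in\{1,\ldots,m\}$ is arbitrary, $x$ is an integer that divides $m$ or is a multiple of $m$, and $\alpha K\le1$.
\end{enumerate}
\end{Thm}

The proof, in Appendix~\ref{app:sharp}, adapts the extremal configurations of \citet{hommel1983} and \citet{guo2008} to cells. By part~(a), the factor in (\ref{eq:main}) cannot be lowered for any $m$, $n$, $\eta$ and $\alpha\le n/(n+1)$. In particular, for $m\ge2$ and such $\alpha$, marginal exchangeability guarantees $\FDR\le\pi_0\alpha$ if and only if $\alpha(n+1)\le1$. Part~(b) includes the complete null, where the nominal level $\alpha$ itself is exceeded.

\section{What an independent calibration sample preserves}\label{sec:indep}
The extremal test scores in Section~\ref{sec:sharp} depend on the calibration sample. For an external reference sample, the natural model is
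\begin{equation}\label{eq:I}
 C_1,\ldots,C_n\text{ are i.i.d.\ with CDF }F\text{ and independent of }\bS,\qquad
 S_i\sim F\text{ for }i\in\cH_0.\tag{I}
\end{equation}
Here $F$ may have atoms, and the joint law of $\bS$ is otherwise arbitrary. Condition (\ref{eq:I}) implies (\ref{eq:M}).

\subsection{A necessary and sufficient condition for PRDS}
If $F$ were known, one could use the oracle values
\[
 p_j=1-F(S_j)+U_j'\{F(S_j)-F(S_j-)\},
\]
with fresh independent uniforms $U_j'$. The null coordinates of $\bp=(p_1,\ldots,p_m)$ are uniform. Call $\bX$ \emph{weakly PRDS} on $i$ if $t\mapsto\PP(\bX_{-i}\in D\mid X_i\le t)$ is nondecreasing for every increasing $D$. PRDS implies this property, and conditions of this kind suffice for BH \citep{by2001,blanchard2008}.

\begin{Thm}[Equivalence with the oracle]\label{thm:iff}
Fix $F$ and the law of $\bS$, assume (\ref{eq:I}), and let $i\in\cH_0$. The following are equivalent.
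\begin{enumerate}[label=(\roman*)]
\item $\bp$ is PRDS on $i$.
\item $\bQ$ is PRDS on $i$ for every calibration size $n$.
\item $\bQ$ is PRDS on $i$ for infinitely many $n$.
\end{enumerate}
The same equivalence holds for weak PRDS. If $\bp$ is weakly PRDS on every null, then $\FDR\le\pi_0\alpha$ for every $n$ and $\alpha$.
\end{Thm}

Appendix~\ref{app:iff} proves the theorem. The weak version needs its own argument, because the law of $\bQ_{-i}$ given the cell of $Q_i$ need not be monotone. A related passage from limiting to Monte Carlo $p$-values, with resamples drawn separately for each test, is studied by \citet{fischer2024}.

\subsection{The worst case over test dependence}
Let $B_u\sim\Bin(n,u)$, let $U$ be an independent uniform, and define
\begin{equation}\label{eq:J}
 g_r(u)=\frac{\PP(B_u+U\le\beta r)}{\beta r}=\EE[w_{B_u+1}(r)],\qquad
 J=N\int_0^1\max_{1\le r\le m}g_r(u)\,du.
\end{equation}

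\begin{Thm}[Exact factor for independent calibration]\label{thm:J}
Under (\ref{eq:I}),
\begin{equation}\label{eq:Jbound}
 \FDR\le\pi_0\alpha J.
\end{equation}
If $m_0=1$ and $\alpha\le n/(n+1)$, equality is attained. If $x=k\ge2$ is an integer dividing $m$ and $\alpha H_k\le1$, then for every $m_0\in\{1,\ldots,m\}$ some distribution satisfying (\ref{eq:I}) has
\begin{equation}\label{eq:Jlower}
 \FDR\ge\pi_0\alpha\bigl[J-\exp\{-2N(1-\alpha H_k)^2\}\bigr].
\end{equation}
\end{Thm}

\begin{Pro}[Comparison of the two factors]\label{prop:J}
Let $m\ge2$ and $x>1$. Then $1<J<K$, and
\[
 \log\min\{m,x\}-12\le J<K\le1+\log\min\{m,x\}.
\]
If also $x\le2$, then $K=2-1/x$ and $J=1+(1-1/x)(1-\delta)^n$.
\end{Pro}

Appendices~\ref{app:J} and~\ref{app:compare} contain the proofs. Independence of the calibration sample thus strictly reduces the worst case. It changes neither the logarithmic growth nor the point $\alpha(n+1)=1$ beyond which the usual bound fails.

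\section{Numerical illustrations}\label{sec:numerics}
Table~\ref{tab:levels} evaluates the closed forms for $m=10^4$. The general-purpose factor is $H_m=9.788$, and the corresponding Benjamini--Yekutieli level for a target FDR of $0.05$ is $0.0051$. The levels from Corollary~\ref{cor:level} are about three to ten times larger, and they do not shrink as tests are added.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lrrrrr@{}}
\toprule
Calibration size $n$ & 19 & 39 & 99 & 199 & 999\\
\midrule
$K$ at $\alpha=0.05$ & 1 & 1.500 & 2.283 & 2.929 & 4.499\\
Level solving $\alpha\,h(\alpha N)=0.05$ & .0500 & .0375 & .0280 & .0227 & .0150\\
\bottomrule
\end{tabular}
\caption{Worst-case factors under marginal exchangeability for $m=10^4$, and corrected levels rounded down. By Theorem~\ref{thm:sharp}(b), each factor is sharp for every null proportion.}\label{tab:levels}
\end{table}

For $n=39$, $\alpha=0.05$ and even $m$, Proposition~\ref{prop:J} gives $J=1+(39/40)^{39}/2\approx1.186$. The exponential term in (\ref{eq:Jlower}) is below $e^{-68}$. Under the complete null, the worst-case FDR of uncorrected BH is therefore $0.05$ under (\ref{eq:JE}), about $0.0593$ under (\ref{eq:I}), and $0.075$ under (\ref{eq:M}).

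\section{Discussion}\label{sec:discussion}
Joint exchangeability makes the laws $\nu_{i,b}$ equal, whereas PRDS needs only that they be ordered. When the ordering fails, the possible loss depends on the number of cells below $\alpha$. A small calibration sample has few such cells, which limits both its resolution and its sensitivity to dependence. All these guarantees average over the calibration sample, and none is a statement about power. The defect $\eta$ is a property of the model, and Corollary~\ref{cor:level} covers the case in which nothing is known about it.

Two questions are left open. The first is the exact worst case for a prescribed $m_0\ge2$ outside the conditions of Theorem~\ref{thm:sharp}(b). The second is a sharp interpolation between the factors $1$ and $J$ under (\ref{eq:I}), analogous to (\ref{eq:main}).

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

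\section{PRDS and FDR control under marginal exchangeability}
\subsection{Preliminary facts}\label{app:prelim}
\paragraph{Increasing sets.}
For laws $\mu,\nu$ on $\RR^d$, the supremum of $\mu(D)-\nu(D)$ over increasing Borel sets equals the supremum over finite unions of open upper orthants with rational corners. Indeed, an increasing set is approximated from inside by the upper closures of its compact subsets, and these are closed. A closed increasing set is the decreasing limit of its open neighborhoods, which are increasing. An open increasing set is a countable union of rational orthants.

Since this family is countable, $\Delta_i$ is measurable. For the same reason, if $\bX$ is PRDS on $i$, a regular conditional law of $\bX_{-i}$ given $X_i=t$ is stochastically nondecreasing in $t$ outside a single null set. Finally, integration over level sets shows that the supremum bounds $\int f\,d(\mu-\nu)$ for every nondecreasing Borel function $f$ with values in $[0,1]$.

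\paragraph{The contribution of one null.}
Fix $i\in\cH_0$ and write
\[
 \FDR_i=\EE\!\left[\frac{\ind\{i\text{ is rejected}\}}{R\vee1}\right],
 \qquad\text{so that}\qquad \FDR=\sum_{i\in\cH_0}\FDR_i.
\]
Let $R_i\ge1$ be the BH rejection count after $Q_i$ is replaced by zero. It is a nonincreasing function of $\bQ_{-i}$, and $R\le R_i$. If $Q_i\le q_{R_i}$, at least $R_i$ of the original values are at most $q_{R_i}$, so $R=R_i$ and $i$ is rejected. Otherwise $Q_i>q_R$ and $i$ is not rejected. This gives the leave-one-out identity
\begin{equation}\label{eq:loo}
 \FDR_i=\EE\!\left[\frac{\ind\{Q_i\le q_{R_i}\}}{R_i}\right].
\end{equation}

\begin{Lem}[Reduction to cells]\label{lem:cell}
Assume (\ref{eq:M}), and put $L=\lceil NQ_i\rceil$ and $W=NQ_i-L+1$. Then $W$ is uniform on $(0,1)$ and independent of $(L,\bQ_{-i})$. The cell index $L$ is uniform on $\{1,\ldots,N\}$ and independent of $\bZ$, and $S_i=Z_L$. Moreover,
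\begin{equation}\label{eq:cellfdr}
 \FDR_i=\beta\,\EE[w_L(R_i)]=\frac\alpha m\sum_{b=1}^N\EE[w_b(R_i)\mid L=b].
\end{equation}
If $\PP(\bQ_{-i}\in D\mid L=b)$ is nondecreasing in $b$ for every increasing $D$, then $\bQ$ is PRDS on $i$.
\end{Lem}

\begin{proof}
Given the scores and $\bU_{-i}$, the variable $NQ_i$ is uniform on $(A_i,A_i+E_i+1)$, whose endpoints are integers. Hence $L$ is conditionally uniform on $\{A_i+1,\ldots,A_i+E_i+1\}$, and $W$ is conditionally uniform and independent of $L$. This proves the claim about $W$.

The possible values of $L$ are exactly the positions of $S_i$ in $\bZ$, so $S_i=Z_L$. By exchangeability, given $\bZ$, a value of multiplicity $e$ is taken by $S_i$ with probability $e/N$. Each of its $e$ positions therefore has probability $1/N$.

Integrating over $W$ gives $\PP(Q_i\le q_r\mid L,\bQ_{-i})=\beta r\,w_L(r)$. With (\ref{eq:loo}) and $\beta\delta=\alpha/m$, this proves (\ref{eq:cellfdr}). Finally, for increasing $D\subseteq[0,1]^m$, a version of $\PP(\bQ\in D\mid Q_i=t)$ is $\PP(\bQ_{-i}\in D_t\mid L=\lceil Nt\rceil)$, where $D_t$ is the section of $D$ at $i$th coordinate $t$. These sections are increasing sets and grow with $t$, which proves the last claim.
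\end{proof}

\subsection{Proof of Proposition~\ref{prop:K}}\label{app:K}
\begin{proof}
For every $r$ we have $\sum_bw_b(r)=1$, so $K\ge1$. The function
\begin{equation}\label{eq:unimodal}
 t\longmapsto\frac{\min\{1,(t-b+1)_+\}}t
 \quad\text{is nondecreasing on }(0,b]\text{ and decreasing on }[b,\infty).
\end{equation}
Its maximum on $(0,x]$ is attained at $\min\{b,x\}$. The maximum is $1/b$ for $b\le\lfloor x\rfloor$, it is $1-\lfloor x\rfloor/x$ for $b=\lfloor x\rfloor+1$, and it is zero for larger $b$. Hence $K\le h(x)$. If $1/\beta$ is an integer, every point $\min\{b,x\}$ has the form $\beta r$, and equality holds.

Next, $w_b(r)=\int_{b-1}^b\ind\{y\le\beta r\}(\beta r)^{-1}\,dy$. Moving the maximum inside the integral gives
\[
 K\le\int_0^x\frac{dy}{\beta\lceil y/\beta\rceil}=H_m.
\]
If $\beta$ is an integer, each integrand is constant on $(b-1,b)$, and equality holds.

If $m=1$, then $K=\sum_bw_b(1)=1$. If $x\le1$, then $w_b(r)=\ind\{b=1\}$ and again $K=1$. In all other cases, $w_1(1)=\min\{1,1/\beta\}>1/x=w_1(m)$, so $K>\sum_bw_b(m)=1$.
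\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $i\in\cH_0$. Rewrite (\ref{eq:Q}) as
\begin{equation}\label{eq:monotone}
 NQ_j=U_j+(1-U_j)A_j+U_j(A_j+E_j).
\end{equation}
Thus $\bQ_{-i}=\Phi(\bC,\bS_{-i},\bU_{-i})$ for a map $\Phi$ that is symmetric and nondecreasing in the calibration scores and nonincreasing in the test scores.

Given $(\bZ,S_i)$, the index $L$ depends only on $U_i$. Consequently, given $\bZ$ and $L=b$, the sorted calibration vector is $\bZ_{-b}$, the vector $\bS_{-i}$ has law $\nu_{i,b}$, and $\bU_{-i}$ remains independent and uniform. The $l$th coordinate of $\bZ_{-b}$ is $Z_l$ for $l<b$ and $Z_{l+1}$ otherwise, so $\bZ_{-b}$ is coordinatewise nondecreasing in $b$.

For an increasing set $D$ and fixed $\bZ$, let $f_b(\mathbf s)=\PP\{\Phi(\bZ_{-b},\mathbf s,\bU_{-i})\in D\}$, where the probability is over $\bU_{-i}$. This function is nonincreasing in $\mathbf s$ and nondecreasing in $b$. For $a\le b$,
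\[
 \int f_a\,d\nu_{i,a}-\int f_b\,d\nu_{i,b}
 \le\int(1-f_a)\,d(\nu_{i,b}-\nu_{i,a})\le\Delta_i.
\]
Since $L$ is independent of $\bZ$, averaging over $\bZ$ yields
\begin{equation}\label{eq:almost}
 \PP(\bQ_{-i}\in D\mid L=a)-\PP(\bQ_{-i}\in D\mid L=b)\le\eta_i,\qquad a\le b.
\end{equation}

\emph{Part (a).} If $\eta=0$, then (\ref{eq:almost}) and Lemma~\ref{lem:cell} give PRDS. Under (\ref{eq:JE}), $(\bC,S_i)$ is exchangeable given $\bS_{-i}$. The law of $S_i$ given $(\bZ,\bS_{-i})$ is then the empirical law of $\bZ$. So $S_i$ and $\bS_{-i}$ are independent given $\bZ$, the laws $\nu_{i,b}$ coincide, and $\eta_i=0$.

\emph{Part (b).} Put $y_b(r)=\PP(R_i\ge r\mid L=b)$. The event $\{R_i<r\}$ is increasing in $\bQ_{-i}$, so (\ref{eq:almost}) gives
\begin{equation}\label{eq:y}
 y_b(r)-y_a(r)\le\eta_i,\qquad a\le b.
\end{equation}
For $r\ge2$, let $d_b(r)=w_b(r)-w_b(r-1)$. Summation by parts in (\ref{eq:cellfdr}), together with $\sum_bw_b(1)=1$, gives
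\begin{equation}\label{eq:abel}
 \frac m\alpha\FDR_i=1+\sum_{r=2}^m\sum_{b=1}^Nd_b(r)\,y_b(r).
\end{equation}
Fix $r\ge2$ and put $\ell=\lfloor\beta(r-1)\rfloor$. For $b\le\ell$, we have $d_b(r)=1/(\beta r)-1/\{\beta(r-1)\}<0$. For $b\ge\ell+2$, we have $w_b(r-1)=0$ and hence $d_b(r)\ge0$. Whatever the sign at $b=\ell+1$, every index with $d_b(r)<0$ precedes every index with $d_b(r)>0$.

Since $\sum_bd_b(r)=0$, the positive and negative parts have the same total mass $\tau_r=\sum_b\{d_b(r)\}_+$. If $\tau_r>0$, then (\ref{eq:y}) gives
\[
 \sum_bd_b(r)\,y_b(r)
 =\frac1{\tau_r}\sum_{a<b}\{-d_a(r)\}_+\{d_b(r)\}_+\{y_b(r)-y_a(r)\}\le\eta_i\tau_r.
\]
If $\tau_r=0$, the left side is zero and the same bound holds. By (\ref{eq:unimodal}), each sequence $w_b(1),\ldots,w_b(m)$ is unimodal. Its positive increments therefore sum to its maximum minus its first term, and
\[
 \sum_{r=2}^m\tau_r=\sum_{b=1}^N\Bigl\{\max_rw_b(r)-w_b(1)\Bigr\}=K-1.
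\]
Substitution in (\ref{eq:abel}) gives $\FDR_i\le(\alpha/m)\{1+\eta_i(K-1)\}$. Summing over $\cH_0$ proves (\ref{eq:main}).

\emph{Part (c).} If $x\le1$, then $w_b(r)=\ind\{b=1\}$ for all $r$, and (\ref{eq:cellfdr}) gives $\FDR_i=\alpha/m$.
\end{proof}

\section{Extremal score distributions}
\subsection{Proof of Proposition~\ref{prop:realize}}\label{app:realize}
The following lemma is known \citep{jakobsen2015,gravin2022}. We include the recursive argument for completeness.

\begin{Lem}[Indistinguishable deletions]\label{lem:delete}
For every $N\ge1$ and $\varepsilon>0$, there is a finitely supported random vector of positive integers $Y_1<\cdots<Y_N$ such that the laws of $\bY_{-1},\ldots,\bY_{-N}$ are pairwise within $\varepsilon$ in total variation.
\end{Lem}

\begin{proof}
The case $N=1$ is trivial. For $N\ge2$, let $X_1<\cdots<X_{N-1}$ have the property with $\varepsilon/2$, and let the integer $M$ bound these variables. Fix an integer $\kappa\ge\max\{2,4/\varepsilon\}$. Given $\bX$, draw independent gaps $G_a$ uniformly from $\{1,\ldots,\kappa^{X_a}\}$. Draw $Y_1$ independently and uniformly from $\{1,\ldots,\kappa^{M+1}\}$, and set $Y_{a+1}=Y_a+G_a$.

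Encode an increasing vector by its first entry and its gaps. Deleting $Y_N$ gives $(Y_1,\bG_{-(N-1)})$. Deleting $Y_1$ gives $(Y_1+G_1,\bG_{-1})$. Deleting $Y_b$ for $1<b<N$ gives $(Y_1,\bG_{-(b-1)})$ with $G_b$ replaced by $G_b+G_{b-1}$. In the last two cases, conditional on $\bX$ and the other draws, one uniform variable is shifted by at most a fraction $1/\kappa$ of its range. Every deletion is therefore within $1/\kappa$ of some $(Y_1,\bG_{-a})$.

The law of $(Y_1,\bG_{-a})$ is obtained from that of $\bX_{-a}$ through a Markov kernel that does not depend on $a$. These laws are thus pairwise within $\varepsilon/2$. The triangle inequality gives the bound $\varepsilon/2+2/\kappa\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Take $\bY$ from Lemma~\ref{lem:delete} with accuracy $\varepsilon/m$, and let $(\bC,S^*)$ be a uniformly random permutation of its entries. This vector is exchangeable. The rank $L^*=1+\#\{l:C_l>S^*\}$ is uniform, and the laws of $\bC$ given $L^*=b$ are pairwise within $\varepsilon/m$. Hence the law of $(\bC,L^*)$ is within $\varepsilon/m$ of the product of its marginals. Equivalently, if $\mu_{\bC}$ is the law of $L^*$ given $\bC$, the expected total variation distance from $\mu_{\bC}$ to the uniform law is at most $\varepsilon/m$.

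Draw $(\Lambda_1,\ldots,\Lambda_m)$ independently of $\bC$. For each null $i$, draw $L_i$ given $(\bC,\Lambda_i)$ according to a maximal coupling of the uniform law and $\mu_{\bC}$. Then $L_i$ has law $\mu_{\bC}$ given $\bC$, and $\PP(L_i\ne\Lambda_i)\le\varepsilon/m$. Next draw $S_i$ from the law of $S^*$ given $\bC$ and $L^*=L_i$. The vector $(\bC,S_i)$ has the law of $(\bC,S^*)$, so (\ref{eq:M}) holds, $E_i=0$, and $A_i+1=L_i$. For each alternative $j$, choose a half-integer $S_j$ with $A_j+1=\Lambda_j$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, we first take $\theta=1$.

\emph{Case (a).} Let $\cH_0=\{1\}$, and let $C_1,\ldots,C_n,S_1$ be i.i.d.\ $\Unif(0,1)$. In \emph{configuration $r$}, give $r-1$ alternatives the score $2$ and the other $m-r$ the score $-1$. Almost surely, the first group has values below $\delta$ and the second has values above $n\delta\ge\alpha$. Hence
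\begin{equation}\label{eq:config}
 R_1=r\quad\text{in configuration }r,\text{ provided that }r=1\text{ or }\beta r>1.
\end{equation}
Let $r_b$ be the smallest maximizer of $w_b(\cdot)$. Since $w_b(r)=w_b(1)$ whenever $\beta r\le1$, it satisfies the proviso. Use configuration $r_b$ on the event $A_1+1=b$, which is almost surely the event $L=b$. Then (\ref{eq:cellfdr}) gives $\FDR=(\alpha/m)K$.

\emph{Case (b).} Write $x=k$, and now let $r_b=\lceil b/\beta\rceil\le m$ for $1\le b\le k$. In both divisibility cases, Proposition~\ref{prop:K} gives $K=\sum_{b=1}^k1/(\beta r_b)$. Put
\[
 v_b=\min\{m_0,r_b\},\qquad s_b=\frac{m_0\delta}{v_b}\le\frac{m\delta}{r_b}=\frac{\alpha}{\beta r_b}.
\]
Then $\sum_bs_b\le\alpha K\le1$. Select scenario $b$ with probability $s_b$, and no scenario with the remaining probability. In scenario $b$, give rank $b$ to a uniformly chosen set of $v_b$ nulls, and give rank $1$ to $r_b-v_b\le m-m_0$ alternatives. Give every hypothesis not yet assigned an independent uniform rank in $\{k+1,\ldots,N\}$. Call the resulting ranks $\Lambda_j$.

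A given null has rank $b\le k$ with probability $s_bv_b/m_0=\delta$, so its rank is uniform. Apply BH to the values $\delta(\Lambda_j-1+U_j)$. In scenario $b$, exactly $r_b$ values are at most $b\delta\le q_{r_b}$, and the others exceed $\alpha$ almost surely. The FDR is therefore
\[
 \sum_{b=1}^ks_b\frac{v_b}{r_b}=m_0\delta\beta K=\pi_0\alpha K.
\]
By Proposition~\ref{prop:realize}, for every $\varepsilon>0$ there are scores satisfying (\ref{eq:M}) with $\FDR\ge\pi_0\alpha K-\varepsilon$.

\emph{General $\theta$.} Use the relevant distribution above with probability $\theta$, and otherwise set all calibration and test scores to zero. The mixture satisfies (\ref{eq:M}). In the second component $Q_j=U_j$ for all $j$, and (\ref{eq:loo}) gives an FDR of $\pi_0\alpha$. When all entries of $\bZ$ are equal, the laws $\nu_{i,b}$ coincide and $\Delta_i=0$. This happens with probability $1-\theta$, so $\eta\le\theta$. Since the FDR is linear in the score distribution, (\ref{eq:sup}) follows.
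\end{proof}

\section{Independent calibration}
\subsection{A representation by uniform variables}\label{app:rep}
Assume (\ref{eq:I}) and fix $i\in\cH_0$. Realize the calibration scores as $C_l=F^{-1}(1-T_l)$, where $F^{-1}$ is the quantile function and $T_1,\ldots,T_n$ are i.i.d.\ uniform and independent of $(\bS,\bU,\bU')$. The atoms $s$ of $F$ correspond to disjoint open intervals $I_s=(1-F(s),1-F(s-))$. For $v\in[0,1]$, let $v^-$ and $v^+$ be the endpoints of the interval containing $v$, with $v^-=v^+=v$ if there is none. Both are nondecreasing in $v$. Almost surely, $p_j^-=1-F(S_j)$ and $p_j^+=1-F(S_j-)$, and so
\[
 A_j=\#\{l:T_l<p_j^-\},\qquad A_j+E_j=\#\{l:T_l<p_j^+\}.
\]
By (\ref{eq:monotone}), almost surely
\begin{equation}\label{eq:Psi}
 \bQ_{-i}=\Psi(\bT,\bp_{-i},\bU_{-i}),
\end{equation}
where $\Psi$ is symmetric and nonincreasing in $\bT$ and nondecreasing in $\bp_{-i}$.

Let $L'=1+\#\{l:T_l<p_i\}$, and condition on all scores. If $S_i$ is an atom of $F$, then $p_i$ and the $E_i$ variables $T_l$ with $C_l=S_i$ are i.i.d.\ uniform on $I_{S_i}$. Otherwise $E_i=0$ and $L'=A_i+1$ almost surely. In both cases, $L'$ is uniform on $\{A_i+1,\ldots,A_i+E_i+1\}$ and independent of $\bU$. Replacing $Q_i$ by $\delta(L'-1+U_i)$ therefore leaves the law of $\bQ$ unchanged. Whenever we use (\ref{eq:Psi}), we make this replacement and write $L$ for $L'$.

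We also use the telescoping argument of \citet{by2001}, in the following form.

\begin{Lem}[Telescoping bound]\label{lem:tele}
Under any law with $\PP(Q_i\le q_1)>0$ for which $t\mapsto\PP(R_i\ge r\mid Q_i\le t)$ is nonincreasing for every $r$,
\[
 \EE\!\left[\frac{\ind\{Q_i\le q_{R_i}\}}{R_i}\right]\le\max_{1\le r\le m}\frac{\PP(Q_i\le q_r)}r.
\]
\end{Lem}

\begin{proof}
The left side is $\sum_rr^{-1}\PP(Q_i\le q_r)\,\PP(R_i=r\mid Q_i\le q_r)$. Put $z_r=\PP(R_i\ge r\mid Q_i\le q_r)$ and $z_{m+1}=0$. The assumption gives $\PP(R_i=r\mid Q_i\le q_r)\le z_r-z_{r+1}$, and these differences sum to $z_1=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}
\begin{proof}
The variables $T_1,\ldots,T_n,p_i$ are i.i.d.\ uniform. Let $\bY=(Y_1<\cdots<Y_N)$ now denote their order statistics, and put $Y_{N+1}=1$. The rank $L$ is uniform and independent of $\bY$. On $\{L=a\}$, we have $p_i=Y_a$, and the sorted version of $\bT$ is $\bY_{-a}$. Because $\bY$ is sorted increasingly, $\bY_{-a}$ is coordinatewise nonincreasing in $a$. Fix an increasing set $D$.

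\emph{(i) implies (ii) for PRDS.} Define
\[
 f(\bt,u)=\PP\{\Psi(\bt,\bp_{-i},\bU_{-i})\in D\mid p_i=u\}.
\]
This function is nonincreasing in $\bt$. By Appendix~\ref{app:prelim}, it is nondecreasing in $u$ outside a null set that does not depend on $\bt$. Conditioning on $(\bT,p_i)$ gives
\[
 \PP(\bQ_{-i}\in D\mid L=b)=\EE[f(\bY_{-b},Y_b)],
\]
which is nondecreasing in $b$. Lemma~\ref{lem:cell} gives PRDS.

\emph{(i) implies (ii) for weak PRDS.} Define instead
\[
 \bar f(\bt,u)=\PP\{\Psi(\bt,\bp_{-i},\bU_{-i})\in D\mid p_i\le u\}.
\]
This function is nonincreasing in $\bt$ and, by assumption, nondecreasing in $u$. Write $T_{(b)}$ for the order statistics of $\bT$, with $T_{(N)}=1$. Then $\{L\le b\}=\{p_i\le T_{(b)}\}$, and conditioning on $\bT$ gives
\[
 \PP(\bQ_{-i}\in D,\ L\le b)=\EE\bigl[\ind\{L\le b\}\,\bar f(\bT,T_{(b)})\bigr].
\]
On $\{L=a\}$ with $a\le b$, we have $T_{(b)}=Y_{b+1}$. Therefore
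\[
 \varphi_b:=\PP(\bQ_{-i}\in D\mid L\le b)=\frac1b\sum_{a=1}^b\EE\bigl[\bar f(\bY_{-a},Y_{b+1})\bigr].
\]
The summand is nondecreasing in both $a$ and $b$, so $\varphi_b$ is nondecreasing in $b$. For $t=(b-1+\lambda)\delta$ with $0<\lambda\le1$, independence of the position within the cell gives
\[
 \PP(\bQ_{-i}\in D\mid Q_i\le t)=\frac{(1-\lambda)(b-1)\varphi_{b-1}+\lambda b\varphi_b}{b-1+\lambda},
\]
where the first term is absent for $b=1$. This is a convex combination whose weight on $\varphi_b$ is nondecreasing in $\lambda$. Hence $\bQ$ is weakly PRDS on $i$. Since $Q_i$ is uniform, Lemma~\ref{lem:tele} gives $\FDR_i\le\alpha/m$, which proves the FDR statement.

\emph{(iii) implies (i).} It is clear that (ii) implies (iii). For the remaining implication, compute $\bQ^{(n)}$ by (\ref{eq:Q}) from the first $n$ terms of one i.i.d.\ calibration sequence, and define $\bp$ with $\bU'=\bU$. The strong law of large numbers, applied conditionally on $\bS$, gives $\bQ^{(n)}\to\bp$ almost surely.

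Let $\phi$ be bounded, continuous and nondecreasing. Let $I,I'\subseteq[0,1]$ be intervals of positive length, with $I$ to the left of $I'$. Along the subsequence in (iii), PRDS gives
\[
 \EE[\phi(\bQ^{(n)})\mid Q_i^{(n)}\in I]\le\EE[\phi(\bQ^{(n)})\mid Q_i^{(n)}\in I'].
\]
Since $Q_i^{(n)}$ and $p_i$ are uniform, dominated convergence gives the same inequality for $\bp$. The indicator of an open increasing set $D$ is the limit, as $k\to\infty$, of the nondecreasing continuous functions $\min\{1,k\operatorname{dist}(\cdot,D^c)\}$. By Appendix~\ref{app:prelim}, the inequality thus extends to indicators of all increasing Borel sets. It says that the Lipschitz function $t\mapsto\PP(\bp\in D,\ p_i\le t)$ is convex. Its right derivative is a nondecreasing version of $\PP(\bp\in D\mid p_i=t)$.

For weak PRDS, take the same limit with $\phi$ a function of the coordinates other than $i$, and with $I=(0,s]$ and $I'=(0,t]$ for $s<t$.
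\end{proof}

\subsection{Proof of Theorem~\ref{thm:J}}\label{app:J}
\begin{proof}
\emph{Upper bound.} Use the representation of Appendix~\ref{app:rep}, and condition on the whole vector $\bp$, with $p_i=u\in(0,1)$. Then $L-1\sim\Bin(n,u)$, so $\PP(Q_i\le q_r\mid\bp)=\beta r\,g_r(u)>0$. Given also $L=b$, the entries of $\bT$ are, up to order, $b-1$ independent uniforms on $(0,u)$ and $N-b$ independent uniforms on $(u,1)$. The laws for $b$ and $b+1$ can be coupled by moving one point from $(u,1)$ to $(0,u)$. By (\ref{eq:Psi}), this move cannot decrease any coordinate of $\bQ_{-i}$.

Thus $\PP(R_i\ge r\mid\bp,L=b)$ is nonincreasing in $b$. Since $U_i$ is independent of $(\bp,L,R_i)$, the probability $\PP(R_i\ge r\mid\bp,Q_i\le t)$ is nonincreasing in $t$. Lemma~\ref{lem:tele}, applied conditionally on $\bp$, gives
\[
 \FDR_i\le\beta\,\EE\Bigl[\max_rg_r(p_i)\Bigr]=\beta\delta J=\frac\alpha mJ.
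\]
Summing over $\cH_0$ proves (\ref{eq:Jbound}).

\emph{One null.} Let $F$ be uniform on $(0,1)$ and $\cH_0=\{1\}$. When $S_1=1-u$, use configuration $r(u)$ of Appendix~\ref{app:sharp}, where $r(u)$ is the smallest maximizer of $r\mapsto g_r(u)$. The test vector is a function of $S_1$, so (\ref{eq:I}) holds. Since $g_r=g_1$ whenever $\beta r\le1$, (\ref{eq:config}) gives $R_1=r(u)$. By (\ref{eq:loo}),
\[
 \FDR=\beta\int_0^1g_{r(u)}(u)\,du=\frac\alpha mJ.
\]

\emph{Any number of nulls.} Let $x=k\ge2$ divide $m$. The ratio $\PP(B_u+U\le t)/t$ is constant for $t\in(0,1]$ and monotone between consecutive integers. The grid $\{\beta r:1\le r\le m\}$ contains $1,\ldots,k$. Hence
\[
 J=N\int_0^1\psi(u)\,du,\qquad \psi(u)=\max_{1\le b\le k}\frac{\PP(B_u<b)}b.
\]
Let $b(u)$ be the largest maximizer. The probabilities $\PP(B_u=a)$ are nondecreasing for $0\le a\le\lfloor Nu\rfloor$, and so are their running means. Therefore $b(u)\ge\min\{k,\lfloor Nu\rfloor+1\}$. Put
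\[
 r(u)=\frac{m\,b(u)}k,\qquad v(u)=\min\{m_0,r(u)\},\qquad
 s(u)=\frac{m_0}{v(u)}\le\frac{k}{b(u)},
\]
and let $u_0=1+\alpha-\alpha H_k\in[\alpha,1)$. The lower bound on $b(u)$ gives
\[
 \int_0^{u_0}s(u)\,du\le\sum_{b=1}^k\frac{k\delta}b+(u_0-\alpha)=1.
\]

Let $F$ again be uniform. Independently of $\bC$, select a scenario $u\in(0,u_0)$ with subprobability density $s(u)$, and no scenario with the remaining probability. In scenario $u$, give the score $1-u$ to a uniformly chosen set of $v(u)$ nulls, and the score $2$ to $r(u)-v(u)$ alternatives. Alternatives not yet assigned receive the score $-1$, and nulls not yet assigned receive independent $\Unif(0,1-u_0)$ scores. For each null, $1-S_i$ has density $s(u)v(u)/m_0=1$ on $(0,u_0)$, and its remaining mass is uniform on $(u_0,1)$. Thus (\ref{eq:I}) holds.

In scenario $u$, fewer than $b(u)$ calibration scores exceed $1-u$ with probability $b(u)\psi(u)$. On this event, the $r(u)$ selected hypotheses have values at most $b(u)\delta=q_{r(u)}$ and are all rejected. Any further rejection is a null, because the other alternatives have values above $n\delta\ge\alpha$. Hence $V/R\ge v(u)/r(u)$, and
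\[
 \FDR\ge\int_0^{u_0}s(u)\,\frac{v(u)}{r(u)}\,b(u)\psi(u)\,du
 =\pi_0\alpha\left\{J-N\int_{u_0}^1\psi(u)\,du\right\}.
\]
For $u\ge u_0\ge\alpha$, we have $b(u)=k$. The identity $N\int_{u_0}^1\PP(B_u=a)\,du=\PP\{\Bin(N,u_0)\le a\}$ and Hoeffding's inequality give
\[
 N\int_{u_0}^1\psi(u)\,du=\frac1k\sum_{a=0}^{k-1}\PP\{\Bin(N,u_0)\le a\}
 \le\exp\{-2N(u_0-\alpha)^2\}.
\]
Since $u_0-\alpha=1-\alpha H_k$, this proves (\ref{eq:Jlower}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:J}}\label{app:compare}
\begin{proof}
For every $b$, $N\int_0^1\PP(B_u=b-1)\,du=1$, and hence $N\int_0^1g_r(u)\,du=1$ for every $r$. Since $g_1(0)=w_1(1)>w_1(m)=g_m(0)$, continuity gives $J>1$. For $0<u<1$,
\[
 \max_rg_r(u)<\sum_{b=1}^N\PP(B_u=b-1)\max_rw_b(r).
\]
Indeed, all the binomial probabilities are positive, so equality would require one $r$ to maximize every $w_b$, which would give $K=1$. Integration yields $J<K$. The upper bound on $K$ follows from Proposition~\ref{prop:K}, using $H_k\le1+\log k$ and $1-\lfloor x\rfloor/x\le\log(x/\lfloor x\rfloor)$.

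For the lower bound, substitute $\lambda=Nu$ in (\ref{eq:J}) and put $\lambda_0=\max\{1,\beta\}$, so that $x/\lambda_0=\min\{m,x\}$. The claim is trivial if $\lambda_0\ge x/3$. Otherwise, for $\lambda_0\le\lambda\le x/3$, take the smallest $r$ with $\beta r\ge\lambda+\lambda^{2/3}+1$. Then $r\le m$ and $\beta r\le\lambda+2\lambda^{2/3}+\beta$. The mean and variance of $B_u$ are at most $\lambda$, so Chebyshev's inequality gives
\[
 g_r(u)\ge\frac{1-\lambda^{-1/3}}{\lambda+2\lambda^{2/3}+\beta}
 \ge\frac1\lambda-\frac3{\lambda^{4/3}}-\frac\beta{\lambda^2}.
\]
Integrating over $[\lambda_0,x/3]$ gives $J\ge\log\min\{m,x\}-\log3-9-1$, which implies the stated bound.

Finally, let $1<x\le2$. Since $m\ge2$, we have $\beta\le1$ and $K=w_1(1)+w_2(m)=2-1/x$. Write $P_a(u)=\PP(B_u=a)$. Then $g_r=P_0+\{1-1/(\beta r)\}_+(P_1-P_0)$, so
\[
 \max_rg_r=P_0+(1-1/x)(P_1-P_0)_+.
\]
On $(0,1)$, we have $P_1>P_0$ exactly when $u>\delta$, and $P_0-P_1$ is the derivative of $u(1-u)^n$. Thus $N\int_0^1(P_1-P_0)_+\,du=(1-\delta)^n$, which gives the formula for $J$.
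\end{proof}

\end{document}
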